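# Unavoidable Irrefutability in the Inductive Inference of $\Sigma^0_n$- vs. $\Sigma^0_{n+1}$-Definitions for Computable Functions

Claude

*Autonomous unpublished manuscript*

## 1 Brief Summary of Results

This paper concerns machines that read the values of a computable function and conjecture definitions of it. For each sound theory **T**, Case and Suraj [CS02] built a class of monotone computable functions for which $\Sigma^0_2$-definitions can be inferred although programs cannot. From the definitions output by *one particular* machine, **T** proves monotonicity but no data point. They asked whether anything similar holds for every successful machine, for other properties, and at higher levels of the arithmetical hierarchy.

Our first theorem strengthens theirs and applies to *every* machine. We construct a single class such that, for each machine and each sound theory, the following hold on all but finitely many of its members. The machine fails to infer programs. If its first conjecture is a correct definition, of whatever quantifier complexity, then the theory derives from that definition no value which the machine had not already read. A similar conclusion holds for machines that are merely right from some point on.

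The second theorem gives a class on which eventually correct conjectures ultimately exclude no continuation of the data, except by non-monotonicity. Both theorems hold for broad families of properties besides monotonicity.

The third theorem treats $\Sigma^0_n$- vs. $\Sigma^0_{n+1}$-definitions for every $n\ge2$, with all target functions still computable. Monotonicity gives no tradeoff at these levels. Among the arithmetical properties invariant under bounded perturbation, we determine exactly which ones do. For example, "$f(x)/x\to\infty$" works for $n=2$ and for no larger $n$.

## 2 Introduction

We work in the function learning model of [Gol67, BB75, CS83]. Case, Jain and Sharma [CJS92] showed that limiting programs have more inferring power than ordinary ones, and can make additional global properties provable. They also obtained such separations between $n$ and $n+1$ iterated limits. Baliga, Case, Jain and Suraj [BCJS94] proved related results for generator programs.

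The strongest result we know that combines inference, provability and refutability is the following. Its terms are defined in Section 3.

**Theorem CS** ([CS02, Theorem 1.3]). *For each sound theory* **T** *there are a class $\mathcal C$ of monotone computable functions and a machine* **M** *such that:*

1. *$\mathcal C$ is not $\mathbf{Bc}^c$-identifiable for any $c\in N$.*
2. *If $f\in\mathcal C$ and $\varphi_p=^\infty f$, then* **T** *does not prove that $\varphi_p$ is monotone.*
3. **M** **LimFin**-*identifies every $f\in\mathcal C$. For $e=\mathbf M(f)$:* (a) **PA** *proves that $\varphi^2_e$ is monotone,* (b) **T** *proves no equation $\varphi^2_e(x)=y$, and* (c) **PA** *proves that $\varphi^2_e$ is computable.*

The intended lesson is that successful inference can force one to weaken Popper's requirement of refutability. Theorem CS stops short of this in two ways. First, Clause 3 does not exclude another machine whose conjectures do yield predictions. Second, the definitions constructed there can be refuted by monotone data, since **PA** confines $\varphi^2_e(x)$ to an explicit set of $x+3$ values [CS02, proof of Claim 1.6]. Theorems 1 and 2 address both points.

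Case and Suraj end with four questions. Our results bear on them as follows.

* Question 1 asks about higher levels. The answer is no for monotonicity (Proposition 1(c)). It is yes at every level for other properties, with a necessary change of criterion in Clause 1 (Corollary 1).
* Question 2 asks for a generalization or characterization of the suitable properties. Theorems 1 and 2 give generalizations. Theorem 3 gives a characterization for $n\ge2$ among perturbation-invariant properties. We do not characterize arbitrary properties.
* Question 3 asks about all successful machines. The answer is yes (Theorem 1, Clause 4).
* Question 4 asks whether Heyting Arithmetic suffices in Clause 3(a). The answer is no (Proposition 1(d)).

Several ingredients are borrowed. The finite sets $V$ used to avoid provably total functions are adapted from [CS02]. Meeting or avoiding r.e. sets of strings is the method of generic sets [Joc80] and of locking sequences [BB75]. Lemma 1 is the flexibility argument of Kripke [Kri62], applied to several theories at once as by Mostowski [Mos61]; see [Bla18] for later developments. The use of index sets to obtain unprovability goes back to Hájek [Háj79]. Regan [Reg96] related $\Sigma^0_3$ index sets of complexity classes to $\Delta^0_2$ presentations and to provability, and this is the closest predecessor of the criterion in Theorem 3.

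## 3 Preliminaries

### 3.1 Notation

Unexplained computability theory is as in [Rog67]. We write $N$ for the natural numbers and $\mathcal R$ for the total computable functions. *Almost all* means all but finitely many. *Monotone* means total and strictly increasing.

Strings are finite sequences of numbers and are identified with their codes. We write $|\sigma|$ for length, $\sigma\subseteq\tau$ when $\tau$ extends $\sigma$, and $f[m]$ for $(f(0),\dots,f(m-1))$. The r.e. set $W_i$ is read as a set of strings, pairs or triples, as the context requires.

Let $\eta$ be partial and $f$ total. Then $\eta=^c f$ means that they differ at no more than $c$ arguments, and $\eta=^*f$ that they differ at finitely many. Divergence counts as a difference. We write $\eta=^\infty f$ if they agree at infinitely many arguments. Finally, $f\approx g$ means that both functions are total and $|f-g|$ is bounded.

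### 3.2 Definitions, Theories and Refutation

Let $\varphi^n_p$ be the partial function computed by program $p$ with oracle $\emptyset^{(n-1)}$, and let $\varphi=\varphi^1$. We identify $p$ with the standard $\Sigma^0_n$ formula for the graph of $\varphi^n_p$ and call it a *$\Sigma^0_n$-definition*. For $n=2$ these definitions are intertranslatable, provably in Peano Arithmetic (**PA**), with the limiting programs of [CS02].

A *theory* is an r.e. extension of **PA** in the language of arithmetic. Fix an effective list $\mathbf T_0=\mathbf{PA},\mathbf T_1,\dots$ of all theories. A theory is *sound* if its theorems are true, and *$\Sigma^0_1$-sound* if its $\Sigma^0_1$ theorems are true. In the latter case, every program it proves total is total.

We write «E» for the natural formalization of E. For a property $P$ of total functions, «$\varphi^n_p\in P$» includes the assertion of totality.

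A *definition* is any arithmetical formula $\delta(x,y)$. It *defines* $f$ if it is true exactly on the graph of $f$.

**Definition 1.** **T** *predicts $x$ from $\delta$* if $\mathbf T\vdash\delta(\bar x,\bar y)$ for some $y$. A string $\tau$ **T**-*refutes* $\delta$ if
$$\mathbf T\vdash\neg\bigwedge_{x<|\tau|}(\forall y)\big[\delta(\bar x,y)\leftrightarrow y=\overline{\tau(x)}\big].$$
A total function **T**-refutes $\delta$ if one of its initial segments does.

Three facts are immediate.

* **(R1)** Refutation is r.e. in $\tau$ and $\delta$, and is preserved when $\tau$ is extended.
* **(R2)** If **T** is sound and $\delta$ defines $f$, then $f$ does not **T**-refute $\delta$.
* **(R3)** If $\mathbf T\vdash\delta(\bar x,\bar y)$, then every $\tau$ with $x<|\tau|$ and $\tau(x)\ne y$ **T**-refutes $\delta$.

**Lemma 1** (after [Kri62, Mos61]). *For each $k$ there is a program $q_k$ such that $\varphi_{q_k}(0)$ diverges, and $\mathbf T_i+$«$\varphi_{q_k}(0)=c$» is consistent for every $c$ and every consistent $\mathbf T_i$ with $i\le k$.*

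PROOF. By the recursion theorem, let $q_k$ search the finitely many theories in question for a disproof of some sentence «$\varphi_{q_k}(0)=c$», and output the first $c$ so found. If the search succeeded, **PA** would prove the disproved sentence, and one of these theories would be inconsistent. So there is no such disproof. □

### 3.3 Inductive Inference Criteria of Success

A *machine* is a total computable map from strings to $N\cup\{?\}$. Outputs other than ? are *conjectures*. They are read as $\Sigma^0_n$-definitions or, where indicated, as codes of arbitrary definitions.

**Definition 2** (cf. [CS83, CJS92]).

(a) **M** *$\Sigma^0_n$-**Fin**-identifies* $f$ if, after finitely many ?'s, it always outputs the same $p$, and $\varphi^n_p=f$. We then write $\mathbf M(f)=p$. **LimFin** is the case $n=2$.

(b) **M** *$\Sigma^0_n$-$\mathbf{Ex}^*$-identifies* $f$ if there is a $p$ with $\varphi^n_p=^*f$ and $\mathbf M(f[m])=p$ for almost all $m$.

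(c) **M** *$\Sigma^0_n$-$\mathbf{Bc}^c$-identifies* $f$ if $\varphi^n_{\mathbf M(f[m])}=^cf$ for almost all $m$. We omit the prefix when $n=1$.

(d) **M** is *eventually right* on $f$ if $\mathbf M(f[m])$, read as an arbitrary definition, defines $f$ for almost all $m$.

A class is identifiable if one machine identifies all its members. Part (d) covers the error-free forms of all these criteria, at all levels.

### 3.4 Global Properties

**Definition 3.** Let $\mathcal S$ be a nonempty decidable set of strings, closed under initial segments, in which every string has two incompatible extensions. The set $P$ of total functions whose initial segments all lie in $\mathcal S$ is a *tree property*. It is *wide* if every string in $\mathcal S$ has infinitely many one-symbol extensions in $\mathcal S$. We require that **PA** prove the applicable conditions, including totality of the decision procedure.

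Totality, monotonicity, injectivity and convexity are wide tree properties. Being $\{0,1\}$-valued is a tree property that is not wide.

For $\sigma\in\mathcal S$, let $\sigma^+$ continue $\sigma$ by always choosing the least value that stays in $\mathcal S$. **PA** proves that $\sigma^+$ is a computable member of $P$.

**Definition 4.** Let $P$ be a set of total functions defined by an arithmetical formula with a function variable. $P$ is *coarse* if $f\in P$ and $g\approx f$ imply $g\in P$. Its *index set* is $I_P=\{p\mid\varphi_p\in P\}$.

## 4 Results

### 4.1 $\Sigma^0_1$- vs. $\Sigma^0_2$-Definitions

**Theorem 1.** *Let $P$ be a wide tree property, such as monotonicity. There are an infinite class $\mathcal C\subseteq P\cap\mathcal R$ and a machine* **M** *with the following properties.*

1. *For every machine $\mathbf M'$ and almost all $f\in\mathcal C$, there is no $c\in N$ such that $\mathbf M'$ $\mathbf{Bc}^c$-identifies $f$.*

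2. *For every $\Sigma^0_1$-sound* **T** *and almost all $f\in\mathcal C$, if $\varphi_p=^\infty f$ then $\mathbf T\nvdash$ «$\varphi_p$ is total».*

3. **M** **LimFin**-*identifies every $f\in\mathcal C$, and:*

   (a) *$\mathbf{PA}\vdash$ «$\varphi^2_{\mathbf M(f)}\in P$» for every $f\in\mathcal C$;*

   (b) *for every consistent* **T** *and almost all $f\in\mathcal C$, no $g\in P$* **T**-*refutes $\mathbf M(f)$;*

   (c) *$\mathbf{PA}\vdash$ «$\varphi^2_{\mathbf M(f)}$ is computable» for every $f\in\mathcal C$.*

4. *For every sound* **T** *and every machine $\mathbf M'$ conjecturing arbitrary definitions, almost all $f\in\mathcal C$ satisfy the following.*

   (a) *Suppose the first conjecture $\delta$ of $\mathbf M'$ on $f$ is made on $f[m]$ and defines $f$. Then* **T** *predicts no $x\ge m$ from $\delta$. Moreover, for some $m'$, no $g\in P$ extending $f[m']$* **T**-*refutes $\delta$.*

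   (b) *Suppose $\mathbf M'$ is eventually right on $f$. Then there is a finite $F\subseteq\mathcal R$ such that the following holds for almost all $m$. If $g\in P$ extends $f[m]$, and $g(x)\ne u(x)$ for all $u\in F$ and $x\ge m$, then $g$ does not* **T**-*refute $\mathbf M'(f[m])$. In particular, for almost all $m$,* **T** *predicts no $x\ge m$ from $\mathbf M'(f[m])$.*

To recover Theorem CS, take $P$ to be monotonicity and delete the finitely many exceptions for the given **T**. Clause 1 applies to the infinite class that remains. For any $x,y$ some monotone $g$ has $g(x)\ne y$, so Clause 3(b) and (R3) exclude every provable data point.

The bound $x\ge m$ in Clause 4(a) is exact, since a machine can write the values it has read into its conjecture. Finitely many exceptional $f$ must also be allowed, since a machine can have a program for one member of $\mathcal C$ built in.

PROOF OF THEOREM 1. The $k$-th member of $\mathcal C$ is built with oracle $\emptyset'$ so as to handle $W_0,\dots,W_k$. It will be computable because the oracle answers "no" only finitely often.

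Let $\mathcal S$ be the tree for $P$. Let $\nu_0,\nu_1,\dots$ be its strings of length one, in increasing order.

Fix a parameter $a=\langle k,q,r\rangle$. Let $V(s,x)$ be the finite set with canonical index $\varphi_r(s,x)$, if this converges. Call $\tau$ an *$s$-extension* of $\sigma$ if $\sigma\subseteq\tau\in\mathcal S$ and, for $|\sigma|\le x<|\tau|$, the set $V(s,x)$ is defined and does not contain $\tau(x)$. This relation is r.e. and, for fixed $s$, transitive.

All questions below are $\Sigma^0_1$ and are put to the oracle. After a positive answer, a witness is found by a fixed search that does not use the oracle.

An *$i$-forecast at $\rho$* is a pair $(x,y)$ with $x\ge|\rho|$ and $(\rho,x,y)\in W_i$. A string $\tau$ *respects* a set $X$ of pairs if $\tau(x)\neq y$ whenever $(x,y)\in X$ and $x<|\tau|$.

**Begin Preparation.** Set $\sigma=\nu_a$, $G=\{0,\dots,k\}$ and $X=\emptyset$.

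A. Repeat the following as long as some $\rho\in\mathcal S$ extends $\sigma$, respects $X$, and has an $i$-forecast for some $i\in G$. Find such a $\rho$. Replace $\sigma$ by the shortest $\rho'$ with $\sigma\subseteq\rho'\subseteq\rho$ that has an $i$-forecast for some $i\in G$. Add one such forecast to $X$, and remove its $i$ from $G$.

B. Extend $\sigma$ within $\mathcal S$, respecting $X$, until $|\sigma|>x$ for every $(x,y)\in X$. This is possible by wideness.

C. For $i=0,\dots,k$ in turn, if $\sigma$ has an extension in $\mathcal S\cap W_i$, replace $\sigma$ by such an extension.

**End Preparation.**

Let $\sigma_0$ be the resulting string, and let $L_0=\{0,\dots,k\}$.

**Begin Stage $s$.** Let $i=s\bmod(k+1)$. Initially set $\sigma'=\sigma_s$ and $L_{s+1}=L_s$.

1. If $i\in L_s$, ask whether there is $(\rho,\tau)\in W_i$ such that $\sigma_s\subseteq\rho\subseteq\tau$ and $\tau$ is an $s$-extension of $\sigma_s$. If so, find one and set $\sigma'=\tau$. If not, remove $i$ from $L_{s+1}$.
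2. Ask whether $\sigma'$ has a proper $s$-extension. If so, find one, call it $\sigma_{s+1}$, and go to Stage $s+1$. If not, *stop*.

**End Stage $s$.**

Let $h_a=(\sigma')^+$ if the construction stops, and $h_a=\bigcup_s\sigma_s$ otherwise. By the s-m-n theorem there is a computable $e$ with
$$\varphi^2_{e(a)}=\begin{cases}\tau^+,&\text{if }\varphi_q(0)\text{ converges to a string }\tau\in\mathcal S;\\ h_a,&\text{otherwise.}\end{cases}\tag{1}$$

**Claim 1.** *For every $a$,* **PA** *proves that $\varphi^2_{e(a)}$ is a computable member of $P$.*

PROOF. Reason in **PA**, making no assumption about $q$ or $r$. It suffices to consider $h_a$.

Step A runs at most $k+1$ times. Throughout it $\sigma$ respects $X$, since each new pair has $x\ge|\sigma|$. So the Preparation ends with $\sigma_0\in\mathcal S$. By induction on $s$, either the construction stops before Stage $s$, or $\sigma_s$ exists, lies in $\mathcal S$, and has length at least $s$. Thus $h_a\in P$. If the construction stops, $h_a$ is computable.

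Suppose it does not stop. By the least number principle, choose $t$ minimizing the size of $L_t$. Then $L_s=L_t$ for all $s\ge t$, so every question from Stage $t$ on has answer "yes". Consider the ordinary program that starts from $t,\sigma_t,L_t$ and performs the searches without asking the questions. By induction on $s$, it produces the same strings $\sigma_s$. It therefore computes $h_a$.

All the inductions used are on arithmetical formulas. □

We now choose the parameters; this choice need not be effective in $k$. Consider the programs proved total by at least one of the $\Sigma^0_1$-sound theories among $\mathbf T_0,\dots,\mathbf T_k$. They form a nonempty r.e. set, so their functions have a uniformly computable listing $u_0,u_1,\dots$. Choose $r_k$ so that
$$V(s,x)=\{u_j(x)\mid j<s\}.$$
With $q_k$ from Lemma 1, put
$$a_k=\langle k,q_k,r_k\rangle,\qquad f_k=h_{a_k},\qquad \mathcal C=\{f_k\mid k\in N\}.$$
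The $f_k$ are distinct, since they extend different strings $\nu_a$. By Claim 1, $\mathcal C\subseteq P\cap\mathcal R$.

For these parameters, wideness gives:
$$\text{every }\sigma\in\mathcal S\text{ has two incompatible }s\text{-extensions.}\tag{2}$$
Hence the construction never stops. Since $V(s,x)$ increases with $s$, we also have:
$$f_k[m]\text{ is an }s\text{-extension of }\sigma_s\text{ whenever }m\ge|\sigma_s|.\tag{3}$$

**Claim 2.** *Let $D$ be an r.e. set of pairs of strings. Almost all $f\in\mathcal C$ satisfy one of the following.*

(α) *For infinitely many $m$, there is $m'\ge m$ with $(f[m],f[m'])\in D$.*

(β) *There is an $s$ such that, for all $m\ge|\sigma_s|$, no $s$-extension $\tau$ of $f[m]$ has $(f[m],\tau)\in D$.*

PROOF. Let $D=W_i$ and $f=f_k$, where $k\ge i$. If $i$ belongs to every $L_s$, then at infinitely many stages $s$, Step 1 finds a pair in $D$ along $f$ with $|\rho|\ge s$. This gives (α). If $i$ is removed at Stage $s$, then (3) and transitivity give (β). □

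**Claim 3.** *Clause 1 holds.*

PROOF. Let $D$ consist of the pairs $(\rho,\tau)$ such that $p=\mathbf M'(\rho)$ is a conjecture and $\varphi_p(x)$ converges to a value other than $\tau(x)$ for more than $|\rho|$ arguments $x<|\tau|$. Apply Claim 2.

Under (α), infinitely many conjectures $\mathbf M'(f[m])$ make more than $m$ errors. So no error bound $c$ works.

Under (β), let $m\ge|\sigma_s|$. Suppose $p=\mathbf M'(f[m])$ is a conjecture and $\varphi_p(x)$ converges for all $x\ge x_0$. Take an $s$-extension of $f[m]$ of length at least $x_0$. By (2), it has two $s$-extensions that differ at some new argument, and one of them disagrees with $\varphi_p$ there. Doing this $m+1$ times yields an $s$-extension $\tau$ of $f[m]$ with $(f[m],\tau)\in D$, contrary to (β). Thus almost every output is either ? or a program that diverges infinitely often. Again no $c$ works. □

**Claim 4.** *Clause 2 holds.*

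PROOF. Let $\mathbf T=\mathbf T_i$ be $\Sigma^0_1$-sound and let $k\ge i$. If **T** proves $\varphi_p$ total, then $\varphi_p=u_j$ for some $j$. By (3), $f_k(x)\ne u_j(x)$ for all $x\ge|\sigma_{j+1}|$. □

**Claim 5.** *Clause 3 holds.*

PROOF. Let **M** output $e(a)$ on strings extending $\nu_a$, and ? on all other strings. Since $\varphi_{q_k}(0)$ diverges, (1) gives $\varphi^2_{e(a_k)}=f_k$. So **M** **LimFin**-identifies $\mathcal C$, and Claim 1 gives parts (a) and (c).

For (b), let $\mathbf T=\mathbf T_i$ be consistent, $k\ge i$ and $\tau\in\mathcal S$. By Lemma 1, $\mathbf T+$«$\varphi_{q_k}(0)=\tau$» is consistent. By (1), it proves that $\varphi^2_{e(a_k)}$ extends $\tau$. Hence $\tau$ does not **T**-refute $e(a_k)$. □

**Claim 6.** *Let $i\le k$. If some nonempty initial segment of $f_k$ has an $i$-forecast, then some initial segment of $f_k$ has an $i$-forecast $(x,y)$ with $f_k(x)\ne y$.*

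PROOF. By Step B, all initial segments of $f_k$ respect the final $X$. So the conclusion holds if $i$ is removed from $G$.

Suppose $i$ stays in $G$. Since Step A always chooses the shortest $\rho'$, it maintains that no nonempty proper initial segment of $\sigma$ has an $i$-forecast. When Step A ends, no extension of $\sigma$ in $\mathcal S$ that respects $X$ has one either. Hence no nonempty initial segment of $f_k$ has an $i$-forecast. □

**Claim 7.** *Clause 4(a) holds.*

PROOF. A conjecture made on the empty string defines at most one member of $\mathcal C$, so we may assume $m\ge1$. Choose $i$ and $j$ as follows.

* $W_i$ consists of the $(\rho,x,y)$ such that $\mathbf M'$ makes its first conjecture $\gamma$ on $\rho$ and $\mathbf T\vdash\gamma(\bar x,\bar y)$.
* $W_j$ consists of the $\tau$ such that $\mathbf M'$ makes its first conjecture on an initial segment of $\tau$, and $\tau$ **T**-refutes that conjecture.

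Let $f=f_k$ with $k\ge i,j$, and let $\delta,m$ be as in Clause 4(a).

The only initial segment of $f$ that can have an $i$-forecast is $f[m]$. By soundness, every such forecast agrees with $f$. Claim 6 therefore shows that there is none. That is, **T** predicts no $x\ge m$ from $\delta$.

By (R2), no initial segment of $f$ lies in $W_j$. So Step C found no extension for $j$, and no extension of $\sigma_0$ lies in $\mathcal S\cap W_j$. By (R1), $m'=\max(m,|\sigma_0|)$ is as required. □

**Claim 8.** *Clause 4(b) holds.*

PROOF. Apply Claim 2 to the set of $(\rho,\tau)$ such that $\mathbf M'(\rho)$ is a conjecture **T**-refuted by $\tau$. If $\mathbf M'$ is eventually right on $f$, then (R2) excludes (α).

Take $s$ from (β), and put $F=\{u_j\mid j<s\}$. Let $m\ge|\sigma_s|$ be such that $\mathbf M'(f[m])$ is a conjecture, and let $g$ be as in Clause 4(b). Every $g[\ell]$ with $\ell\ge m$ is an $s$-extension of $f[m]$. By (β) and (R1), $g$ does not refute $\mathbf M'(f[m])$.

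Finally, given $x\ge m$ and $y$, wideness supplies such a $g$ with $g(x)\neq y$. By (R3), **T** does not predict $x$. □

Claims 3, 4, 5, 7 and 8 prove the theorem. □ THEOREM 1

Clause 4(b) lets a conjecture exclude the values of finitely many functions. If Clause 2 is required only for finite variants, even this empirical content can be removed, and wideness is not needed.

**Theorem 2.** *Let $P$ be any tree property. There are an infinite $\mathcal C\subseteq P\cap\mathcal R$ and a machine* **M** *satisfying Clauses 1 and 3 of Theorem 1, Clause 2 with $=^*$ in place of $=^\infty$, and the following.*

4′. *For every sound* **T***, every machine $\mathbf M'$ and almost all $f\in\mathcal C$: if $\mathbf M'$ is eventually right on $f$, then for almost all $m$, no $g\in P$ extending $f[m]$* **T**-*refutes $\mathbf M'(f[m])$.*

PROOF. Let $\mu_0$ be the empty string. Let $\nu_a,\mu_{a+1}$ be the first pair of incompatible extensions of $\mu_a$ found in $\mathcal S$. The $\nu_a$ are pairwise incompatible, and $|\nu_a|>a$. So one can decide which of them, if any, a given string extends.

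Repeat the preceding construction with these $\nu_a$. Omit the Preparation, so that $\sigma_0=\nu_a$. Choose $r_k$ so that $V$ is always empty. Then (2) and (3) still hold, and the proofs of Claims 1, 2, 3 and 5 apply. The first two paragraphs of the proof of Claim 8, with $F=\emptyset$, give Clause 4′.

For Clause 2, let **T** be $\Sigma^0_1$-sound, and list its provably total functions effectively as $v_0,v_1,\dots$. Let $D$ consist of the $(\rho,\tau)$ such that, for each $j\le|\rho|$, there is an $x$ with $|\rho|\le x<|\tau|$ and $\tau(x)\ne v_j(x)$. Repeated use of (2), as in Claim 3, excludes (β). So (α) holds for almost all $f\in\mathcal C$, and each such $f$ differs infinitely often from every $v_j$. □ THEOREM 2

### 4.2 Limits to Further Strengthening

Parts (a) and (b) below show that the hypothesis of Clause 2 and the set $F$ in Clause 4(b) are needed. Parts (c) and (d) concern Questions 1 and 4 of [CS02].

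**Proposition 1.**

(a) *If* **T** *is not $\Sigma^0_1$-sound, every $f\in\mathcal R$ has a program that* **T** *proves total.*

(b) *For monotonicity, Theorem 1 is false if $F$ is required to be empty.*

(c) *Every computable member of a tree property $P$ has a $\Sigma^0_2$-definition that* **PA** *proves to be in $P$. Also, one machine $\Sigma^0_2$-$\mathbf{Bc}^0$-identifies all of $\mathcal R$.*

(d) *In Clause 3(a) of Theorem CS,* **PA** *cannot be replaced by Heyting Arithmetic* (**HA**).

PROOF. (a) Suppose **T** proves a false $\Sigma^0_1$ sentence. Run a program for $f$ in parallel with a search for a witness to that sentence, and output $0$ if the witness appears first.

(b) By Clause 2, almost all $f\in\mathcal C$ have $f(x)=x^2$ only finitely often. Define $\mathbf M'$ as follows. On $\sigma$, output ? if **M** does. Otherwise let $\ell$ be least such that $\sigma(x)\neq x^2$ for $\ell\le x<|\sigma|$. Output the definition that follows $\mathbf M(\sigma)$, except that at each $x\ge\ell$ it replaces the value $x^2$ by $x^2+1$.

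On each such $f$, this machine converges to a correct definition. Every $f[m]$ has a monotone continuation taking the value $x^2$ at some large $x$. That continuation **PA**-refutes the definition.

(c) Let $\varphi_p\in P$. With oracle $\emptyset'$, copy $\varphi_p(0),\varphi_p(1),\dots$ as long as these converge and the copied string stays in $\mathcal S$. At the first failure, continue with $\sigma^+$, where $\sigma$ is the last string accepted. **PA** proves that the result is in $P$, and in fact no failure occurs.

The second assertion is the familiar identification by enumeration [Gol67]. On $\sigma$, conjecture the $\emptyset'$-program that finds the least $p$ with $\varphi_p$ extending $\sigma$, and then runs $p$. On long enough segments of $f$, this $p$ is the least program for $f$.

(d) Monotonicity includes totality, so **HA** would prove $(\exists y)[\varphi^2_e(0)=y]$. Whenever **HA** proves an existential sentence, it proves a numerical instance [Kle45]. Hence **HA**, and so **T**, would prove a data point, contradicting Clause 3(b). Case and Suraj used the same property of **HA** to exclude it from Clause 3(c). □

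### 4.3 $\Sigma^0_n$- vs. $\Sigma^0_{n+1}$-Definitions

By Proposition 1(c), a version for $n\ge2$ needs different properties, and its first clause cannot use **Bc**. We use coarse properties and $\mathbf{Ex}^*$.

In the next theorem, (I) is a condition on index sets alone, (II) is a gap in provability for single functions, and (III) is the full tradeoff.

**Theorem 3.** *Let $P$ be a coarse arithmetical property and let $n\ge2$. The following are equivalent.*

**(I)** *Some $\Sigma^0_{n+2}$ set $J\subseteq I_P$ is contained in no $\Sigma^0_{n+1}$ subset of $I_P$.*

**(II)** *There is a sound theory* **B** *with the following property. For every sound $\mathbf T\supseteq\mathbf B$, some $f\in\mathcal R$ has a $\Sigma^0_{n+1}$-definition that* **B** *proves to be in $P$, but no $\Sigma^0_n$-definition that* **T** *proves to be in $P$.*

**(III)** *There are a sound theory* **B***, an infinite $\mathcal C\subseteq P\cap\mathcal R$ and a machine* **M** *such that:*

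1. *Every machine $\Sigma^0_n$-$\mathbf{Ex}^*$-identifies only finitely many members of $\mathcal C$.*
2. *For every sound* **T** *and almost all $f\in\mathcal C$, if $\varphi^n_d\approx f$ then $\mathbf T\nvdash$ «$\varphi^n_d\in P$».*
3. **M** *$\Sigma^0_{n+1}$-**Fin**-identifies every $f\in\mathcal C$, and* **B** *proves that $\varphi^{n+1}_{\mathbf M(f)}$ is a computable member of $P$. For every consistent* **T** *and almost all $f\in\mathcal C$, no string* **T**-*refutes $\mathbf M(f)$.*
4. *For every sound* **T***, every machine $\mathbf M'$ and almost all $f\in\mathcal C$: if $\mathbf M'$ is eventually right on $f$, then for almost all $m$,* **T** *predicts no $x\ge m$ from $\mathbf M'(f[m])$.*

*Given $J$ as in* (I)*, one may use in* (III) *any sound* **B** *proving three sentences: $P$ is coarse on computable functions, $J\subseteq I_P$, and $p_*\in I_P$ for some fixed $p_*$.*

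The main step is to defeat finitely many machines, whose conjectures may define noncomputable functions, by a computable perturbation of size at most one.

**Lemma 2.** *Let $n\ge2$. Given $a$, $k$ and a program $p$ for a total function $h$, let $\mathcal S$ consist of the nonempty strings $\sigma$ with $\sigma(0)=a$ and $\sigma(x)\in\{h(x),h(x)+1\}$ for $1\le x<|\sigma|$. Uniformly in $a,k,p$, one can compute with oracle $\emptyset^{(n)}$ a function $f$ such that:*

(a) *$f$ is computable, and its nonempty initial segments lie in $\mathcal S$.* **PA** *proves this from «$\varphi_p$ is total».*

(b) *For each $i\le k$, one of two alternatives holds. Either infinitely many $m$ have $(f[m],f[m'])\in W_i$ for some $m'\ge m$, or, for almost all $m$, no $\tau\in\mathcal S$ extending $f[m]$ has $(f[m],\tau)\in W_i$.*

(c) *For each machine $\mathbf M'$ there is a $k_0$, independent of $a$ and $p$, such that $\mathbf M'$ does not $\Sigma^0_n$-$\mathbf{Ex}^*$-identify $f$ when $k\ge k_0$.*

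PROOF. *Step 1.* Call $i$ *closed at* $\sigma$ if there is no $(\rho,\tau)\in W_i$ with $\sigma\subseteq\rho\subseteq\tau\in\mathcal S$. This is a $\Pi^0_1$ condition, and it passes to extensions of $\sigma$.

Start with the string $(a)$. For $i=0,\dots,k$, ask $\emptyset''$ whether $i$ is closed at some extension in $\mathcal S$ of the current string. If so, move to such an extension. If not, put $i$ into a set $L$.

Call the final string $\sigma_*$. Each $i\le k$ outside $L$ is closed at $\sigma_*$. No $i\in L$ is closed at any extension of $\sigma_*$ in $\mathcal S$.

*Step 2.* We use a standard fusion argument to leave infinitely many arguments $z_0<z_1<\cdots$ free. Start with $\lambda=\sigma_*$.

In round $t$, consider in turn each $i\in L$ and each of the $2^t$ assignments of permitted values to $z_0,\dots,z_{t-1}$. Let $\lambda'$ be the current $\lambda$ altered by that assignment. Search for $(\rho,\tau)\in W_i$ with $\lambda'\subseteq\rho\subseteq\tau\in\mathcal S$. The search succeeds because $\lambda'$ extends $\sigma_*$. Append to $\lambda$ the entries of $\tau$ from position $|\lambda|$ on. When all these cases have been treated, set $z_t=|\lambda|$ and append $h(z_t)$.

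Given $\sigma_*$ and $L$, this process needs no oracle. So its limit $f^\circ$ and the set $Z=\{z_t\mid t\in N\}$ are computable.

Suppose $f$ agrees with $f^\circ$ outside $Z$ and takes permitted values on $Z$. For $i\in L$, round $t$ treated the assignment made by $f$, and so provided a pair $(\rho,\tau)\in W_i$ along $f$ with $|\rho|\ge t$. For $i\notin L$, the second alternative of (b) holds because $f$ extends $\sigma_*$. Thus every such $f$ satisfies (b).

*Step 3.* For $j\le k$, let $Z_j=\{z_t\mid t\equiv j\pmod{k+1}\}$. Run program $j$, viewed as a possibly partial machine, on $\sigma_*$. Let $d_j$ be its conjecture, if it makes one; the oracle decides whether it does.

Put $f=f^\circ$ outside $Z$. For $z\in Z_j$, put
$$f(z)=\begin{cases}h(z)+1,&\text{if }d_j\text{ exists and }\varphi^n_{d_j}(z')=h(z')\text{ for some }z'\in Z_j\text{ with }z'\ge z;\\ h(z),&\text{otherwise.}\end{cases}$$
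The condition is $\Sigma^0_n$, so $\emptyset^{(n)}$ decides it.

Once the condition fails, it fails for all larger members of $Z_j$. Hence $f-h$ is eventually constant on each of the finitely many $Z_j$. So $f$ is computed by a program that contains $p$, $\sigma_*$, $L$ and finitely many further constants. This argument, and the inductions showing that Steps 1 and 2 proceed, use only arithmetical formulas. This proves (a).

If $d_j$ exists, then $\varphi^n_{d_j}\ne^*f$. Indeed, if the condition holds throughout $Z_j$, then $\varphi^n_{d_j}(z)=h(z)\ne f(z)$ for infinitely many $z\in Z_j$. Otherwise, for almost all $z\in Z_j$, we have $f(z)=h(z)$ while $\varphi^n_{d_j}(z)$ is undefined or different from $h(z)$.

For (c), let $j$ be a program for $\mathbf M'$, and let $W_i=\{(\rho,\tau)\mid\mathbf M'(\rho)\ne\mathbf M'(\tau)\}$. Suppose $k\ge i,j$. If $i\in L$, then $\mathbf M'$ changes its output infinitely often on $f$. If $i\notin L$, its output on $f$ is constant from $\sigma_*$ on, and is either ? or $d_j$. It fails in every case. □

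PROOF OF THEOREM 3. Clauses 2 and 3 of (III) imply (II). Two implications remain.

**Claim 9.** (II) *implies* (I).

PROOF. Let $J$ consist of the $p$ such that $\varphi_p$ is total and equals $\varphi^{n+1}_e$ for some $e$ with $\mathbf B\vdash$ «$\varphi^{n+1}_e\in P$». By soundness, $J\subseteq I_P$, and every such $\varphi^{n+1}_e$ is total. Equality therefore amounts to the absence of a convergent disagreement, which is a $\Pi^0_{n+1}$ condition. So $J$ is $\Sigma^0_{n+2}$. By (II), it is nonempty. Fix $h_*\in P\cap\mathcal R$.

Suppose $J\subseteq S\subseteq I_P$, where
$$p\in S\iff(\exists u)(\forall v)\,Q(p,u,v)$$
and $Q$ is $\Sigma^0_{n-1}$. Since $n\ge2$, there is a computable $d$ with
$$\varphi^n_{d(p,u)}(x)=\begin{cases}\varphi_p(x),&\text{if, for all }v\le x,\ Q(p,u,v)\text{ holds and }\varphi_p(v)\text{ converges};\\ h_*(x),&\text{otherwise.}\end{cases}$$
Each of these functions is either $\varphi_p$ with $p\in S$, or a total finite variant of $h_*$. So all of them lie in $P$, and the theory
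$$\mathbf T=\mathbf B+\text{«}(\forall p,u)[\varphi^n_{d(p,u)}\in P]\text{»}$$
is sound.

Take the function $f$ that (II) provides for this **T**. Any program $p$ for $f$ lies in $J$, hence in $S$. So $f=\varphi^n_{d(p,u)}$ for some $u$, and **T** proves this definition to be in $P$. This is a contradiction. □

**Claim 10.** (I) *implies* (III).

PROOF. The set $J$ is nonempty, since otherwise it would be contained in the empty set. So $I_P$ has a member $p_*$, and the three sentences in the theorem are true. Let **B** be any sound theory proving them, and let $h_*=\varphi_{p_*}$. Write the formula for $J$ as
$$p\in J\iff(\exists u)(\forall v)\,Q(p,u,v),$$
where $Q$ is $\Sigma^0_n$.

For $a=\langle k,q,p,u\rangle$ with $\varphi_p$ total, let $g_a$ be the function that Lemma 2 gives for $a,k,p$. Define $\varphi^{n+1}_{e(a)}(x)$ by the first applicable rule.

1. If $\varphi_q(0)$ converges to a string $\tau$, output $\tau(x)$ when $x<|\tau|$, and $h_*(x)$ otherwise.
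2. If $\varphi_p$ is total and $Q(p,u,v)$ holds for all $v\le x$, output $g_a(x)$.
3. Output $h_*(x)$.

The oracle $\emptyset^{(n)}$ decides all these tests, and $e$ can be taken computable.

Reason in **B**. If Rule 2 is used at every $x$, then $p\in J$ and the function defined is $g_a$. By Lemma 2(a), it is computable and $g_a\approx\varphi_p$. Otherwise, the function defined is a total finite variant of $h_*$. Either way it is a computable member of $P$.

We now choose the parameters. Let $S_k$ consist of the $p$ such that $\varphi_p\approx\varphi^n_d$ for some $d$ for which one of the sound theories among $\mathbf T_0,\dots,\mathbf T_k$ proves «$\varphi^n_d\in P$». Coarseness gives $S_k\subseteq I_P$.

These $d$ form an r.e. set and define total functions. So $p\in S_k$ exactly when $\varphi_p$ is total and, for some such $d$ and some $c$,
$$(\forall x,y,y')\big[\varphi^n_d(x)=y\wedge\varphi_p(x)=y'\Rightarrow|y-y'|\le c\big].$$
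Both totality and the displayed condition are $\Pi^0_n$. Hence $S_k$ is $\Sigma^0_{n+1}$.

By (I), choose $p_k\in J\setminus S_k$, and a witness $u_k$ for $p_k\in J$. Put
$$a_k=\langle k,q_k,p_k,u_k\rangle,\qquad f_k=g_{a_k},\qquad\mathcal C=\{f_k\mid k\in N\}.$$
Then $f_k(0)=a_k$, so $\mathcal C$ is infinite. Also $\varphi^{n+1}_{e(a_k)}=f_k$. Let **M** output ? on the empty string and $e(\sigma(0))$ on every other $\sigma$.

Clause 1 follows from Lemma 2(c).

Clause 2 holds for sound $\mathbf T_i$ and $k\ge i$, because $f_k\approx\varphi_{p_k}$ and $p_k\notin S_k$.

The first sentence of Clause 3 has been proved. For the second, let $\mathbf T_i$ be consistent and $k\ge i$. For every $\tau$, the theory $\mathbf T_i+$«$\varphi_{q_k}(0)=\tau$» is consistent. By Rule 1, it proves that $\varphi^{n+1}_{e(a_k)}$ extends $\tau$.

For Clause 4, let $W_i$ be the set of $(\rho,\tau)$ such that $\mathbf M'(\rho)$ is a conjecture **T**-refuted by $\tau$, and let $k\ge i$. If $\mathbf M'$ is eventually right on $f_k$, then (R2) excludes the first alternative of Lemma 2(b). For $1\le m\le x$ and any $y$, some $\tau\in\mathcal S$ extending $f_k[m]$ has $\tau(x)\ne y$. So the second alternative and (R3) give Clause 4. □

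This completes the proof. □ THEOREM 3

**Corollary 1.**

(a) *Let $P$ be coarse and $n\ge2$. If $I_P$ is $\Sigma^0_{n+2}$ but not $\Sigma^0_{n+1}$, then* (III) *holds at level $n$, and* (II) *fails at every higher level.*

(b) *For the property $\lim_{x\to\infty}f(x)/x=\infty$,* (III) *holds with $n=2$ and $\mathbf B=\mathbf{PA}$. It holds for no larger $n$.*

(c) *For every $n\ge2$ there is a coarse property for which* (III) *holds with $\mathbf B=\mathbf{PA}$, and Clause 2 also holds with $=^\infty$ in place of $\approx$.*

PROOF. (a) At level $n$, take $J=I_P$. At any higher level, $I_P$ itself shows that (I) fails.

(b) **PA** proves that this property is coarse and that $x\mapsto x^2$ has it. Its index set is $\Pi^0_3$, and we take it as $J$. It remains to check that this set is not $\Sigma^0_3$.

Let $A$ be $\Pi^0_3$-complete. There is a computable $t$ such that $i\in A$ exactly when every $W_{t(i,j)}$ is finite. Let $c_i(\langle j,s\rangle)=j$ if a new element enters $W_{t(i,j)}$ at step $s$, and let $c_i(\langle j,s\rangle)=\langle j,s\rangle$ otherwise. Then $c_i$ tends to infinity exactly when $i\in A$. So the functions $x\mapsto x\,c_i(x)$ reduce $A$ to the index set.

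(c) Choose a $\Pi^0_{n+1}$ set $A$ that is not $\Sigma^0_{n+1}$, with $\mathbf{PA}\vdash$ «$0\in A$». Let $P$ consist of the functions at bounded distance from $x\mapsto cx$ for some $c\in A$. Then $I_P$ is $\Sigma^0_{n+2}$, and $A$ reduces to it. With $J=I_P$ and $p_*$ a program for zero, **PA** proves the three required sentences.

Two members of $P$ that agree infinitely often have the same slope $c$, and so are at bounded distance. If a sound theory proves «$\varphi^n_d\in P$», then $\varphi^n_d\in P$. Hence Clause 2 for $\approx$ implies Clause 2 for $=^\infty$. □

## 5 Open Questions

1. Exactly which tree properties satisfy Clauses 1–3 of Theorem 1, with $=^\infty$ in Clause 2?
2. Is there a criterion like (I) for arithmetical properties that are not coarse?
3. Can a coarse property satisfy (I) at a level $n$ and fail it at a level $n'$ with $2\le n'<n$?
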